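# Feedforward networks match the finite-time geometry of discrete-time random recurrent networks to order $N^{-2/3}$, and no better

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality, orientation similarity and other geometric measures of population activity have been proposed as tests of whether a circuit is a random recurrent network. We determine how well such measures can detect recurrence. We study the standard rate model in discrete time, with static Gaussian inputs and trials of fixed duration. By a geometric statistic we mean a joint cumulant of inner products between activity vectors, divided by the neuron number $N$, or an affine combination of such cumulants. We construct a feedforward network of $N$ neurons in which every geometric statistic has the same mean as in the random recurrent network, up to $O(N^{-2/3})$, at any gain. This rate is optimal: for $N\ge400$, one explicit statistic is off by at least $N^{-2/3}$ for every feedforward coupling matrix. With $L\le N^{1/3}$ layers, the optimal error is of order $L^{-2}$. For a fixed number of trials, no rotation-invariant test on the firing rates can tell the two networks apart as $N\to\infty$. In continuous time, we prove that covariance spectra and similarity measures have equal limits, without a rate.

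## Significance Statement

When the shape of neural activity agrees with the predictions of a random recurrent network, it is tempting to conclude that the circuit generates its activity through feedback and chaos. We show that, over trials of fixed length, a large circuit with neither property produces the same shapes. We also find the precision at which any such imitation must fail, and a measurement on pairs of neurons that exposes it.

---

The random rate network of Sompolinsky, Crisanti and Sommers [1] is a common baseline for cortical activity, and Dynamical Mean-Field Theory (DMFT) predicts its dimensionality [2]. Zhao, Pasek and Nemenman [3] added static inputs and finite recording times to this calculation. They found that measured dimensionalities fit the baseline but constrain it little. They therefore proposed further tests: the dependence of dimensionality on input strength, the similarity of mean responses and of fluctuations between contexts, and the dimensionality across contexts. A circuit that fails these tests differs from the baseline. Here we ask what follows if it passes them, together with all other tests of the same kind.

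Several earlier results bear on this question. Low effective rank of the couplings is visible in dimensionality even when single neurons look unchanged [4]. A linear network becomes feedforward, apart from self-couplings, in its Schur basis [5], but this change of basis does not commute with a nonlinearity. For couplings with unequal variances, the leading-order mean-field equations are known [6, 7]. They reduce to the usual ones if each neuron receives the usual total variance. Random matrices with doubly stochastic variances also share spectral limits with i.i.d. matrices [8, 9]. Together with the linear equivalence of covariances proposed in [10] and derived by the cavity method in [11], this suggests that covariance spectra may miss such structure at leading order. These works do not determine how closely a network without loops can imitate a recurrent one.

We first show that one number controls how a pattern of coupling variances affects geometric statistics of every order. We then make this number small in a feedforward network whose layers widen and narrow smoothly. Unlike a network unrolled in time, it has the original number of neurons, all recorded at all times. Finally, we prove a matching lower bound for arbitrary feedforward couplings, random or designed.

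## Results

### Model setup

We use the Euler form of the rate equation in [3], with any fixed step $0<\delta<1$:

$$h_{t+1}=(1-\delta)h_t+\delta\,(Jr_t+f),\qquad r_t=\phi(h_t),\qquad \phi(x)=\operatorname{erf}(\sqrt\pi\,x/2). \tag{1}$$

Here $h_t,r_t,f\in\mathbb R^N$ are the currents, rates and static input. A network with *profile* $S$ and gain $g>0$ has independent couplings $J_{ij}\sim\mathcal N(0,g^2S_{ij})$. The *baseline* is $S_{ij}=1/N$.

A matrix $J$ is *feedforward with $L$ layers* if there are labels $\ell(i)\in\{1,\dots,L\}$ such that $J_{ij}=0$ unless $\ell(i)>\ell(j)$. Connections may skip layers. Such a network is not chaotic: by induction over layers, all trajectories under a given input converge to one fixed point.

An *experiment* has $n$ trials, each recorded at $t=0,\dots,T-1$, with $n$ and $T$ fixed as $N$ grows. Each trial starts from an independent standard Gaussian $h_0$. The $n$ inputs to a neuron are i.i.d. across neurons and independent of $J$ and the initial states. They are the sum of two independent centered Gaussian vectors with arbitrary fixed covariances, one *frozen* and one *fresh*. Repeating the experiment keeps $J$ and the frozen inputs and redraws everything else. This allows repeated, correlated and newly sampled contexts of any strength.

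### Geometric statistics

An *overlap* is a fixed linear combination of inner products between recorded rate or current vectors. A *geometric statistic* is a joint cumulant of overlaps across repetitions,

$$G=\frac1N\,\kappa\big(A_1,\dots,A_k\,\big|\,J,\text{ frozen inputs}\big), \tag{2}$$

or a fixed affine combination of such quantities. It is therefore a value that unlimited repetitions on one network would reveal.

This class contains the ingredients of the tests in [3], with averages over trials in place of averages over time. At a given time, let $\bar r_f$ and $\tilde\Sigma_f$ be the mean and covariance of the rates in context $f$. Let $\bar\Sigma$ be the covariance of $\bar r_f$ over contexts. Participation ratios, cosine similarities and orientation similarities are ratios built from

$$\frac1N\,\bar r_f\cdot\bar r_{f'}\qquad\text{and}\qquad\frac1N\operatorname{Tr}(\Sigma_1\cdots\Sigma_k), \tag{3}$$

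where each $\Sigma_a$ is some $\tilde\Sigma_f$ or $\bar\Sigma$, and $k\le2$. These quantities are geometric for every $k$ (Methods: Statistics at fixed couplings).

We also consider the Gram matrix $Q$ of all $nT$ recorded rate vectors, divided by $N$. Any analysis of the rates that is invariant under orthogonal transformations of state space is a function of $Q$. Examples are dimensionalities and orientation similarities computed from finite windows or finitely many contexts.

### One number controls the effect of a variance profile on geometry

Write $a_i=\sum_jS_{ij}$ and $b_j=\sum_iS_{ij}$. Fix $B\ge1$ and $0<\gamma\le1$. We call $S$ *admissible* if

$$a_i\in\{0\}\cup[1/B,B],\qquad b_j\le B,\qquad \operatorname{Tr}S\le B,\qquad 0\le S_{ij}\le BN^{-\gamma}.$$

Its *defect* is

$$\Delta=1+\Big|\sum_i(a_i-1)\Big|+\sum_i(a_i-1)^2+\sum_j(b_j-1)^2+\sum_{ij}S_{ij}^2. \tag{4}$$

The baseline is admissible and has $\Delta=2$. Below, $K$ and the constants in $O(\cdot)$ may depend on $g,\delta,B,\gamma$, the experiment and the statistics. They do not depend on $N$ or $S$.

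**Theorem 1.** *Consider Eq. 1 with an admissible profile $S$.*

*(a) For any geometric statistics $G_1,\dots,G_p$, there is a number $\Lambda$, independent of $N$ and $S$, such that their joint cumulant over $J$ and the frozen inputs satisfies*

$$\big|N^{p-1}\kappa(G_1,\dots,G_p)-\Lambda\big|\le K\Delta/N. \tag{5}$$

*(b) The laws of $Q$ under $S$ and under the baseline, with $J$ random in both cases, are within $K(\Delta/\sqrt N)^{1/2}$ in total variation.*

Thus each geometric statistic has variance $O(1/N)$, and its mean is within $O(\Delta/N)$ of the baseline mean. If $\Delta=o(\sqrt N)$, even the fluctuations on the scale $N^{-1/2}$ agree. Indeed, by Eq. 5, $\sqrt N(G-\Lambda)$ then has the same, possibly degenerate, Gaussian limit in both networks, where $\Lambda$ is the limiting mean.

### A tapered feedforward network reproduces every geometric statistic

Divide the neurons into layers of sizes $N_1,\dots,N_L$. Set $S_{ij}=1/N_l$ if $j$ is in layer $l$ and $i$ is in layer $l+1$, and $S_{ij}=0$ otherwise. Then

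$$\Delta=1+2N_1+N_L+\sum_{l<L}\left[\frac{(N_{l+1}-N_l)^2}{N_l}+\frac{N_{l+1}}{N_l}\right]. \tag{6}$$

Equal widths give $\Delta=3N/L+L$, which is never below order $\sqrt N$. We do better by making the end layers small and changing the width slowly. The *tapered network* has

$$N_l\ \propto\ d_l=L+\min(l,\,L+1-l)^2, \tag{7}$$

rounded up or down to integers that sum to $N$.

**Theorem 2.** *For $2\le L\le N^{1/3}$, the tapered network is admissible with $B=22$ and $\gamma=1/3$, and $\Delta=O(N/L^2)$. Hence, under Eq. 1, the mean of every geometric statistic is within $O(L^{-2})$ of its baseline mean. For $L=\lfloor N^{1/3}\rfloor$ this error is $O(N^{-2/3})$, and the two laws of $Q$ are within $O(N^{-1/12})$ in total variation.*

The same layer sizes work for every gain, input strength and statistic. At this depth, the power of any test based on $Q$ exceeds its false-positive rate by at most $O(N^{-1/12})$. This holds even if all neurons are recorded without noise and all parameters are known.

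### No feedforward network does better

For any real matrix $J$, put $M=J/g$, $\alpha_i=\sum_jM_{ij}^2$ and $\beta_j=\sum_iM_{ij}^2$. Define

$$D=\frac1N\sum_i\big[(\alpha_i-1)^2+(\beta_i-1)^2\big],\qquad F=\sum_{ij}M_{ij}^4,\qquad W=D+\frac FN. \tag{8}$$

Although $W$ refers to individual synapses, the non-Gaussianity of the rates makes it visible in overlaps between rates and currents.

**Theorem 3.** *Under Eq. 1, $W$ is a geometric statistic of order at most four, with baseline mean $7/N$. Every feedforward matrix with $L$ layers satisfies*

$$W\ge2\max\big\{L^{-2},\ N^{-2/3}-N^{-4/3}\big\} \tag{9}$$

*and*

$$F\sqrt D\ge1-2D. \tag{10}$$

For $N\ge400$, Eq. 9 gives $W-7/N\ge\max\{L^{-2},N^{-2/3}\}$. The error in the means in Theorem 2 therefore has the optimal order at every depth. Additional layers, skip connections and tuned weights cannot bring it below $N^{-2/3}$.

The defect is also the right measure for general profiles. Gaussian moments give

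$$N\,\mathbb EW=\sum_i(a_i-1)^2+\sum_j(b_j-1)^2+7\sum_{ij}S_{ij}^2. \tag{11}$$

The statistic $N^{-1}\sum_i\alpha_i$ is geometric too (Eq. 18), with mean $N^{-1}\sum_ia_i$. The deviations of these two means from the baseline add up to at least $(\Delta-8)/N$.

### The agreement of limits survives in continuous time

**Theorem 4.** *Consider $\dot h=-h+J\phi(h)+f$, with fixed observation times and the initial states and inputs described above. Let $N,L\to\infty$ with $L\le N^{1/3}$. Each quantity in Eq. 3 converges in probability to the same constant in the tapered network and in the baseline.*

The covariances have bounded operator norm with probability tending to one, so their limiting eigenvalue distributions coincide. So do the limiting participation ratios, cosine similarities and orientation similarities, whenever their denominators have nonzero limits.

## Discussion

The tests of [3] can reject the random baseline. Our results limit what can be inferred when they do not. Over a fixed observation time, agreement with the baseline does not show that a large circuit contains even one loop. Adding higher-order geometric statistics helps only once they are measured to precision $N^{-2/3}$.

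Eq. 10 suggests a different test. When $D$ is small, $F$ is approximately the kurtosis of the couplings about zero. The baseline has $\mathbb ED=4/N$ and $\mathbb EF=3$, whereas any feedforward network with $D\le0.01$ has $F\ge9.8$. After a random initialization, $\operatorname{Cov}(h_{1,i},r_{0,j})$ is a constant multiple of $J_{ij}$ for $i\ne j$. The pairwise lagged covariances thus show a difference of order one or larger, provided neuron identities are kept. We have not determined how many trials this test needs.

Our results have three restrictions. First, the duration is arbitrary but fixed before $N$ grows, and the constants depend on it. A given feedforward network eventually comes to rest, so we make no claim about infinite-time averages at fixed $N$. Second, Theorem 1(b) concerns a fixed number of trials. Theorem 1(a) concerns exact cumulants, and does not cover the eigenvalues of nonsymmetric lagged covariances. Third, we have proved the sharp rates only in discrete time.

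## References

1. H. Sompolinsky, A. Crisanti, H. J. Sommers, *Phys. Rev. Lett.* 61, 259 (1988).
2. D. G. Clark, L. F. Abbott, A. Litwin-Kumar, *Phys. Rev. Lett.* 131, 118401 (2023).
3. Z. Zhao, M. J. Pasek, I. M. Nemenman, arXiv:2605.26551.
4. D. G. Clark, O. Marschall, A. van Meegen, A. Litwin-Kumar, arXiv:2409.01969.
5. M. S. Goldman, *Neuron* 61, 621 (2009); B. K. Murphy, K. D. Miller, *Neuron* 61, 635 (2009).
6. J. Aljadeff, D. Renfrew, M. Vegué, T. O. Sharpee, arXiv:1509.02546.
7. M.-Y. Gueddari, W. Hachem, J. Najim, arXiv:2503.20409.
8. D. Shlyakhtenko, *Int. Math. Res. Not.* 1996, 1013 (1996).
9. N. A. Cook, W. Hachem, J. Najim, D. Renfrew, arXiv:1612.04428.
10. X. Shen, Y. Hu, arXiv:2508.05288.
11. D. G. Clark, arXiv:2604.23489, which also describes a concurrent derivation by Wakhloo.
12. E. Bolthausen, *Commun. Math. Phys.* 325, 333 (2014); M. Bayati, A. Montanari, *IEEE Trans. Inf. Theory* 57, 764 (2011).
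13. M. Bayati, M. Lelarge, A. Montanari, *Ann. Appl. Probab.* 25, 753 (2015); N. Gorini, C. Jones, D. Kunisky, L. Pesenti, arXiv:2604.11729.
14. V. P. Leonov, A. N. Shiryaev, *Theory Probab. Appl.* 4, 319 (1959).
15. I. J. Good, *Math. Proc. Camb. Phil. Soc.* 78, 333 (1975).
16. I. Nourdin, G. Poly, *Stoch. Process. Appl.* 123, 651 (2013).
17. K. R. Davidson, S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, vol. 1, 317 (2001).

## Methods

The first four subsections prove Theorem 1. The last three prove Theorems 2, 3 and 4. We set $m=nT$ and assume $N\ge m$, since bounded $N$ affects only the constants.

### Reduction to independent variables

We use Gaussian conditioning [12]. List the recorded rates of neuron $i$, trial by trial, as $u_i\in\mathbb R^m$, and let $y_{is}=\sum_jJ_{ij}u_{js}$. Let $\xi_i$ be a standard Gaussian vector that generates the neuron's initial states and inputs. By Eq. 1, $u_i=\phi(H(\xi_i,y_i))$ for a fixed linear map $H$. Component $s$ of $H$ depends on $y_i$ only through $y_{i1},\dots,y_{i,s-1}$.

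Write $J_{ij}=g\sqrt{S_{ij}}\,z_{ij}$ with standard Gaussian $z_{ij}$. Then $y_{is}=z_i\cdot q_{is}$, where $q_{is}=(g\sqrt{S_{ij}}\,u_{js})_j$. Apply Gram–Schmidt to $q_{i1},\dots,q_{im}$ to obtain orthonormal vectors $e_{is}$. When a residual vanishes, choose the new unit vector by a fixed measurable rule. Put $w_{is}=z_i\cdot e_{is}$.

By induction on $s$, all $e_{is}$ are determined by $\xi$ and the $w_{js'}$ with $s'<s$. Given those variables, the projections of the rows $z_i$ orthogonal to their earlier $e_{is'}$ are independent standard Gaussians. Hence the vectors $\omega_i=(\xi_i,w_i)$ are i.i.d. standard Gaussian, and

$$y_i=R_iw_i,\qquad R_iR_i^T=C_i:=g^2\sum_jS_{ij}u_ju_j^T, \tag{12}$$

with $R_i$ lower triangular with nonnegative diagonal.

**Nondegeneracy.** For any fixed $m\times m$ matrix $R$, let $u=\phi(H(\xi,Rw))$. We claim that $\mathbb E\,uu^T$ is positive definite. If $v\cdot u=0$ almost surely, continuity gives this identity for all $(\xi,w)$. Set all variables to zero except the initial state $x$ of one trial. The coefficients belonging to that trial then satisfy $\sum_tv_t\,\phi((1-\delta)^tx)=0$. Differentiating in $x$ gives a vanishing combination of Gaussians of distinct widths, so each $v_t=0$. By compactness, there is $\epsilon_0>0$ such that $g^2\mathbb E\,uu^T\succeq\epsilon_0$ whenever $\|R\|_F^2\le mg^2B$.

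**A smooth recursion.** Choose a smooth, compactly supported map $R(C)$ on symmetric matrices, with $R(0)=0$, that equals the Cholesky factor on

$$\mathcal K=\{C:\ \epsilon_0/(2B)\preceq C\preceq mg^2B\}.$$

Let $U(\omega,C)=g^2uu^T$ with $u=\phi(H(\xi,R(C)w))$, and let $\bar U(C)=\mathbb E\,U(\omega,C)$. Call a smooth function *tame* if it and each of its derivatives are bounded by polynomials in $|\omega|$, uniformly in the other arguments. The function $U$ is bounded and tame. Starting from $C_i^{(0)}=c_i^{(0)}=0$, define for $1\le s\le m$

$$C_i^{(s)}=\sum_jS_{ij}\,U(\omega_j,C_j^{(s-1)}),\qquad c_i^{(s)}=\sum_jS_{ij}\,\bar U(c_j^{(s-1)}). \tag{13}$$

These matrices are positive semidefinite with trace at most $mg^2B$, and they vanish if $a_i=0$. By induction, $c_i^{(s)}\succeq\epsilon_0a_i$. For every $p$,

$$\max_i\big\|C_i^{(s)}-c_i^{(s)}\big\|_{L^p}=O(N^{-\gamma/2}). \tag{14}$$

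To see this, add and subtract $\sum_jS_{ij}U(\omega_j,c_j^{(s-1)})$. One part is a sum of independent, bounded, centered terms, with squared weights summing to at most $B^2N^{-\gamma}$. Hoeffding's inequality bounds it. The other part is bounded by tameness, Hölder's inequality and Eq. 14 at step $s-1$.

Let $\Omega$ be the event that $\|C_i^{(s)}-c_i^{(s)}\|\le\epsilon_0/(2B)$ for all $i$ and $s$. By Markov's inequality, $\mathbb P(\Omega^c)$ decays faster than any power of $N$. On $\Omega$, we have $C_i^{(s)}\in\mathcal K$ whenever $s\ge1$ and $a_i>0$.

On $\Omega$, the leading $s\times s$ blocks of $C_i^{(s)}$ and $C_i$ agree. Suppose this holds for $s-1$. The first $s-1$ rows of $R(C_j^{(s-1)})$ and $R_j$ then agree, by uniqueness of the Cholesky factor if $a_j>0$, and because both vanish otherwise. So Eq. 13 uses the true first $s$ rates, which proves the claim for $s$.

It follows that $y_i=R(C_i^{(m)})w_i$ on $\Omega$. There, every overlap equals

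$$A=\sum_i\psi(\omega_i,C_i^{(m)}) \tag{15}$$

for some tame $\psi$. Both the overlap and this expression are $O(N)$ in every $L^p$. Exchanging them therefore changes any fixed cumulant by $O(1)$.

### Cumulants as sums over graphs

The following expansion is in the spirit of the diagrammatic analyses of iterative algorithms [13].

**Lemma.** *Let $A_1,\dots,A_k$ have the form of Eq. 15. They share the variables $\omega_i$ but may use different admissible profiles, each with defect at most $\Delta$. Then*

$$\kappa(A_1,\dots,A_k)=N\Lambda+O(\Delta),$$

*where $\Lambda$ does not depend on $N$ or on the profiles.*

**Flat vectors.** Call $v\in\mathbb R^N$ *flat with level* $x$ if $x$ and $\max_i|v_i|$ are $O(1)$, and both $\sum_i(v_i-x)$ and $\sum_i(v_i-x)^2$ are $O(\Delta)$. By a second-order Taylor expansion, a smooth coordinatewise function of finitely many flat vectors is flat. Its level is that function of their levels.

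Multiplication by $S$ preserves flatness and the level. Indeed,

$$Sv-x\mathbf 1=S(v-x\mathbf 1)+x(a-\mathbf 1).$$

The row and column sums give $\|S\|\le B$, so this vector has squared norm $O(\Delta)$. Its entries are bounded, and their sum is

$$\sum_j(v_j-x)+\sum_j(b_j-1)(v_j-x)+x\sum_i(a_i-1)=O(\Delta).$$

The same argument applies to $S^T$, because $\sum_jb_j=\sum_ia_i$. Let $\mathbf c_i$ list all entries of the $c_i^{(s)}$, for all the profiles. By Eq. 13, each entry is flat as a function of $i$, with a level independent of the profile.

**Expansion in trees.** A *tree term at $i$* is a sum

$$\sum_{(i_v):\ i_{\rm root}=i}\ \prod_{v\to v'}S_{i_vi_{v'}}\prod_v\psi_v(\omega_{i_v},\mathbf c_{i_v}),$$

indexed by a fixed rooted tree with edges directed away from the root, with tame $\psi_v$. Each tree term is $O(1)$ in every $L^p$, because row sums are bounded. Tree terms are closed under products at the same root and under multiplication by $S$.

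For every tame $\psi$, the variable $\psi(\omega_i,C_i^{(s)})$ is a finite sum of tree terms plus a remainder that is $O(N^{-k})$ in every $L^p$. This is clear for $s=0$. If it holds for $s-1$, Eq. 13 gives such an expansion for the entries of $C_i^{(s)}-c_i^{(s)}$. Substitute it into the Taylor polynomial of $\psi$ about $c_i^{(s)}$ of degree $\lceil2k/\gamma\rceil$, and bound the Taylor remainder by Eq. 14. The resulting trees and functions $\psi_v$ do not depend on $N$ or $S$.

Each $A_a$ is thus a finite sum of tree terms summed over their roots, up to $O(N^{1-k})$. Dropping these remainders changes the cumulant by $O(1)$. By multilinearity, it suffices to treat one tree for each $A_a$, with vertex set $V_a$.

**Summing the graphs.** The Leonov–Shiryaev formula [14] states that

$$\kappa\Big(\prod_{v\in V_1}Y_v,\dots,\prod_{v\in V_k}Y_v\Big)=\sum_\pi\prod_{\mathcal B\in\pi}\kappa(Y_v:v\in\mathcal B), \tag{16}$$

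where $\pi$ runs over the partitions of $\bigsqcup_aV_a$ whose join with $\{V_1,\dots,V_k\}$ has one block. Take $Y_v=\psi_v(\omega_{i_v},\mathbf c_{i_v})$. By independence, the cumulant of a block vanishes unless all its indices equal some $i$. In that case it is a smooth function of $\mathbf c_i$, and hence flat.

Merge each block into one vertex. Each $\pi$ then contributes an unrestricted sum over the labels of a connected multigraph. This graph carries profile entries on its edges and flat vectors on its vertices.

If the graph is a tree, sum over its leaves one at a time. Each step applies a profile or its transpose to a flat vector and multiplies by another flat vector. The final sum is $N$ times the product of the levels, plus $O(\Delta)$.

Otherwise, keep a spanning tree and one further edge, and bound all other factors by constants. Sum over leaves, using the bounded row and column sums, until only a cycle remains. A cycle of length one contributes $\operatorname{Tr}S\le B$. A longer cycle contributes the trace of a product of profiles and their transposes. Bounding two factors in Frobenius norm and the rest in operator norm gives $O(\Delta)$. This proves the Lemma. ∎

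### Statistics at fixed couplings

The Lemma averages over $J$, whereas Eq. 2 conditions on it. We connect the two with Good's roots-of-unity construction [15].

By multilinearity, assume that each $G_b$ has the form of Eq. 2, with overlaps $A_{b1},\dots,A_{bk_b}$. For each $b$, take a separate group of $k_b$ repetitions of the experiment, and set

$$\hat A_{ba}=\sum_{s=1}^{k_b}e^{2\pi \mathrm i s/k_b}A_{ba}^{(s)},\qquad \Pi_b=\prod_a\hat A_{ba}.$$

A cyclic shift of the repetitions in group $b$ preserves their law and multiplies every $\hat A_{ba}$ by the same primitive $k_b$-th root of unity. So a cumulant of distinct variables $\hat A$ vanishes if it includes some but not all members of a group. This holds with or without conditioning. In particular,

$$\mathbb E[\Pi_b\mid J,\text{ frozen inputs}]=k_bNG_b.$$

The groups are conditionally independent, so the joint cumulant of the variables $k_bNG_b$ equals $\kappa(\Pi_1,\dots,\Pi_p)$. In Eq. 16, only the partition with one block survives. Therefore

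$$N^p\kappa(G_1,\dots,G_p)=\frac{\kappa(\text{all }\hat A_{ba})}{k_1\cdots k_p}.$$

The repetitions together form a larger experiment, and the real and imaginary parts of the $\hat A_{ba}$ are overlaps in it. The Lemma now gives Theorem 1(a). ∎

We also verify that the quantities in Eq. 3 are geometric. The first is the mean overlap of two trials, divided by $N$. For the second, write $\Sigma_a=\mathbb E\,v_av_a'^{\,T}$, where the pairs $(v_a,v_a')$ are conditionally centered and conditionally independent:

- For $\tilde\Sigma_f$, take $v=v'=(r^1-r^2)/\sqrt2$, from two trials in context $f$.
- For $\bar\Sigma$, take $v=(r^1-r^2)/\sqrt2$ and $v'=(r^3-r^4)/\sqrt2$. Trials 1 and 3 share one fresh context, and trials 2 and 4 share another.

With cyclic indices, $\operatorname{Tr}(\Sigma_1\cdots\Sigma_k)=\mathbb E\prod_a(v_a'\cdot v_{a+1})$. Every nonempty proper subproduct has mean zero, because it contains just one vector of some pair. Hence this moment equals the joint cumulant.

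### Distribution of the Gram matrix

We couple the two networks and then smooth by Gaussian integration by parts, following the approach to total variation in [16]. We may assume that $N$ is large and $\Delta\le\sqrt N$. Define

$$X=N^{-1/2}\sum_iU(\omega_i,C_i^{(m)}),$$

viewed as a vector in the space of symmetric matrices. On $\Omega$, it equals $g^2\sqrt N\,Q$. Let $X'$ be the same expression for the baseline, with the same $\omega$. It suffices to compare the laws of $X$ and $X'$.

By the Lemma, $\mathbb EX-\mathbb EX'=O(\Delta/\sqrt N)$. Also, the two covariances and the cross-covariance all equal $V+O(\Delta/N)$, for one matrix $V$. Thus

$$\mathbb E|X-X'|\le K\Delta/\sqrt N. \tag{17}$$

**The matrix $V$ is nonsingular.** In the baseline, $c_i^{(m)}=c\succ0$ does not depend on $i$ or $N$. Moreover, $C_i^{(m)}=X'/\sqrt N$ on $\Omega$, and Eq. 14 holds with $\gamma=1$. A first-order expansion about $c$ gives

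$$\big(1-\bar U'(c)\big)X'=N^{-1/2}\sum_iU(\omega_i,c)+\text{a deterministic term}+O_{L^2}(N^{-1/2}).$$

Hence $(1-\bar U'(c))\,V\,(1-\bar U'(c))^T=\operatorname{Cov}U(\omega,c)$. Since $c\succ0$, the currents $H(\xi,R(c)w)$ have a density on $\mathbb R^m$. No nonzero quadratic form in the rates is then almost surely constant. So the right side is nonsingular, and therefore so is $V$.

**Derivative bounds.** Let $\partial_j$ denote differentiation in $\omega_j$. Put $U_i=U(\omega_i,C_i^{(s)})$ and $P=(1+S)^s$. The chain rule and Hölder's inequality give, by induction on $s$,

$$\|\partial_jU_i\|_{L^p}\le KP_{ij},\qquad\|\partial_j\partial_kU_i\|_{L^p}\le K\sum_lP_{il}P_{lj}P_{lk}.$$

In the second bound, the term $l=i$ covers the product of first derivatives. The remaining chain-rule term is the previous bound multiplied by $S$. Take $s=m$. Since $P$ has bounded row and column sums,

$$\|\partial_jX\|_{L^p}\le KN^{-1/2},\qquad\|\partial_j\partial_kX\|_{L^p}\le KN^{-1/2}(P^TP)_{jk}.$$

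In particular, $|\nabla X|$ and $\|\nabla^2X\|_F$ have bounded moments. The matrix $\Gamma_{ab}=\nabla X_a\cdot\nabla X_b$ satisfies $\|\partial_k\Gamma\|_{L^p}\le K/N$. The Gaussian Poincaré inequality now gives

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le K/N,\qquad V/2\preceq\operatorname{Cov}X\preceq\mathbb E\Gamma\preceq K.$$

There is therefore a fixed smooth cutoff $0\le\chi\le1$, compactly supported on positive definite matrices, with $\mathbb E[1-\chi(\Gamma)]\le K/N$.

**Smoothing.** Let $\Phi$ be smooth and compactly supported, with $|\Phi|\le1$. The vector field $v_a=\chi(\Gamma)\sum_b(\Gamma^{-1})_{ab}\nabla X_b$ satisfies $v_a\cdot\nabla[\Phi(X)]=\chi(\Gamma)\,\partial_a\Phi(X)$. Gaussian integration by parts yields

$$\big|\mathbb E\,\chi(\Gamma)\,\partial_a\Phi(X)\big|\le\big(\mathbb E|v_a|^2+\mathbb E\|\nabla v_a\|_F^2\big)^{1/2}\le K.$$

The same bound holds for translates of $\Phi$. Let $\Phi_\epsilon$ be the convolution of $\Phi$ with a Gaussian of width $\epsilon$. It follows that

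$$|\mathbb E\Phi(X)-\mathbb E\Phi_\epsilon(X)|\le K(\epsilon+1/N),$$

and likewise for $X'$. Since $\Phi_\epsilon$ is $K/\epsilon$-Lipschitz, Eq. 17 gives

$$|\mathbb E\Phi(X)-\mathbb E\Phi(X')|\le K\Big(\epsilon+\frac1N+\frac{\Delta}{\epsilon\sqrt N}\Big).$$

Choosing $\epsilon=(\Delta/\sqrt N)^{1/2}$ proves Theorem 1(b). ∎

### Layer widths

The weights in Eq. 7 satisfy $L^3/12\le\sum_ld_l\le2L^3$, $d_l\ge3$ and $|d_{l+1}-d_l|\le3\sqrt{d_l}$. Put $\rho=N/\sum_ld_l$, so that $\rho\ge N/(2L^3)\ge1/2$. Since $|N_l-\rho d_l|<1$,

$$\rho d_l/3\le N_l\le2\rho d_l,\qquad|N_{l+1}-N_l|\le7\rho\sqrt{d_l}.$$

Hence $N_{l+1}/N_l\le22$ and $N_l\ge\rho L/3\ge N^{1/3}/6$. Also $a_i\in\{0,1\}$ and $\operatorname{Tr}S=0$, so the profile is admissible. Each bracket in Eq. 6 is $O(\rho)$, and $N_1,N_L=O(\rho L)$. Thus $\Delta=O(\rho L)=O(N/L^2)$, and Theorem 2 follows from Theorem 1. ∎

### Lower bound for arbitrary feedforward couplings

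**The statistic $W$ is geometric.** Take four trials with $f=0$. Let $x^a=r_0^a/\sigma$, where $\sigma^2=\mathbb E\phi(z)^2$ for a standard Gaussian $z$. These vectors have i.i.d. symmetric entries of variance one. Their fourth cumulant $k_4$ is nonzero, as we now check.

Put $x=\phi(z)/\sigma$. The ratio $x/z$ strictly decreases in $|z|$, and $\mathbb Ex^2=\mathbb Ez^2$. So $x^2-z^2$ changes from positive to negative at a single value $|z|=z_0$. Since $x^2+z^2$ increases in $|z|$,

$$k_4=\mathbb E\big[(x^2-z^2)(x^2+z^2-2z_0^2)\big]<0.$$

By Eq. 1, $Jr_0=(h_1-(1-\delta)h_0)/\delta$. Therefore $Z_{ab}=x^a\cdot Mx^b$ is an overlap. We use two identities, valid for a symmetric matrix $Y$ and a vector $v$:

$$\operatorname{Var}(x^a\cdot Yx^a)=2\operatorname{Tr}Y^2+k_4\sum_iY_{ii}^2,\qquad \mathbb E(v\cdot x^a)^4=3|v|^4+k_4\sum_iv_i^4.$$

Writing $\tau=\operatorname{Tr}[(M^TM)^2]$, we find for every fixed $J$ that

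$$\begin{aligned}
\kappa(Z_{12},Z_{12})&=\textstyle\sum_i\alpha_i=\sum_j\beta_j,\\
\kappa(Z_{12},Z_{32},Z_{34},Z_{14})&=\tau,\\
\kappa(Z_{12},Z_{12},Z_{13},Z_{13})&=2\tau+k_4\textstyle\sum_i\alpha_i^2,\\
\kappa(Z_{21},Z_{21},Z_{31},Z_{31})&=2\tau+k_4\textstyle\sum_j\beta_j^2,\\
\kappa(Z_{12},Z_{12},Z_{12},Z_{12})&=6\tau+3k_4\textstyle\sum_i(\alpha_i^2+\beta_i^2)+k_4^2F.
\end{aligned}\tag{18}$$

Since $k_4\ne0$, this triangular system can be solved for every term of $W$, with coefficients independent of $N$. So $W$ is geometric. Its baseline mean follows from Eq. 11.

**A dual inequality.** Fix $\nu>0$, $\eta>0$ and real numbers $p_i$. Put $\lambda_i=\eta/2-p_i$ and $\mu_j=\eta/2+p_j$. Completing squares gives

$$(\alpha_i-1)^2\ge2\lambda_i(1-\alpha_i)-\lambda_i^2,\qquad(\beta_j-1)^2\ge2\mu_j(1-\beta_j)-\mu_j^2,$$

$$N\nu M_{ij}^4-2(\lambda_i+\mu_j)M_{ij}^2\ge-\frac{(\lambda_i+\mu_j)_+^2}{N\nu}.$$

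Sum these inequalities, using the last only where $J_{ij}\neq0$, and divide by $N$:

$$D+\nu F\ge2\eta-\frac{\eta^2}2-\frac2N\sum_ip_i^2-\frac1{N^2\nu}\sum_{J_{ij}\ne0}(\eta-p_i+p_j)_+^2. \tag{19}$$

First take $p_i=\eta\,(\ell(i)-(L+1)/2)$. Every connection has $p_i-p_j\ge\eta$, so the last sum vanishes. The right side is then at least $2\eta-\eta^2L^2/2$. Setting $\eta=2/L^2$ and $\nu=1/N$ gives $W\ge2/L^2$.

Next order the neurons by layer, so that $J_{ij}\ne0$ implies $i>j$. Take $p_i=\theta\,(i-(N+1)/2)/N$ with $\theta>0$. Then $\frac2N\sum_ip_i^2\le\theta^2/6$, and the last sum in Eq. 19 is at most

$$N\int_0^\infty(\eta-\theta s/N)_+^2\,ds=\frac{N^2\eta^3}{3\theta}.$$

With $\eta=2\nu^{2/3}$ and $\theta=2\nu^{1/3}$, we obtain

$$D+\nu F\ge2\nu^{2/3}-2\nu^{4/3}.$$

The choice $\nu=1/N$ completes Eq. 9. The first neuron has $\alpha_1=0$, so $D>0$, and the choice $\nu=D^{3/2}$ gives Eq. 10. This proves Theorem 3. ∎

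### Passage to continuous time

A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+2\sqrt q$ with probability at least $1-e^{-q/2}$ [17]. In the tapered network, $\|J\|$ is the largest norm of its $L-1$ blocks, and all widths are at least $N^{1/3}/6$. So in both networks, with probability tending to one, $\|J\|\le K$ and every frozen input has norm at most $K\sqrt N$. We work on this event. In this subsection, $K$ does not depend on $\delta$.

Compare the exact rates at time $t$ with the rates of Eq. 1 at step $\lfloor t/\delta\rfloor$. By Grönwall's inequality, both are $K$-Lipschitz in $(h_0,f)$, and they differ by at most $K\delta(|h_0|+|f|)$. The Gaussian Poincaré inequality then bounds the operator norm of each covariance $\Sigma$ in Eq. 3, and of its discrete counterpart $\Sigma^\delta$.

For centered random vectors $x$ and $y$, Cauchy–Schwarz applied row by row gives

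$$\|\mathbb E\,yx^T\|_F^2\le\|\operatorname{Cov}x\|\;\mathbb E|y|^2.$$

Apply this to both terms of $xx^T-x'x'^T=(x-x')x^T+x'(x-x')^T$, with $x$ and $x'$ the centered continuous and discrete responses. It follows that $\|\Sigma-\Sigma^\delta\|_F\le K\delta\sqrt N$. The mean responses also differ by at most $K\delta\sqrt N$. Each quantity in Eq. 3 is thus within $K\delta$ of its discrete counterpart.

By Theorems 1 and 2, the discrete quantity converges in probability to the same constant $\Lambda_\delta$ in both networks. The preceding bound gives $|\Lambda_\delta-\Lambda_{\delta'}|\le K(\delta+\delta')$. Hence $\Lambda_\delta$ converges as $\delta\to0$, and the continuous-time quantity converges in probability to this limit in both networks. This proves Theorem 4. ∎
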